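# A Short Proof of the Stability of Exact Penalty for Inequality-Constrained Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short direct proof of Zaslavski's theorem that the generalized exact penalty property is stable under perturbations. The theorem concerns finitely many convex lower semicontinuous constraints with a Slater point, and coercive lower semicontinuous objectives whose local increments have suitable common convex majorants. The proof consists of one minimization on a line segment. It gives explicit constants and works in any normed space. It also covers small Lipschitz, possibly nonconvex, perturbations of any finite number of constraints, which the original paper allows only for a single constraint.

*Keywords:* Approximate solution, exact penalty, Slater condition, stability

*Mathematics Subject Classification:* 49M30, 90C30

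## 1. Introduction

Exact penalization, which goes back to Eremin [6] and Zangwill [11], replaces the problem

$$(P)\qquad g_0(z)\to\min\quad\text{subject to } g_i(z)\le c_i,\quad i=1,\dots,n,$$

by the single unconstrained problem

$$\psi(z)=g_0(z)+\lambda\sum_{i=1}^n\gamma_i\max\{g_i(z)-c_i,0\}\to\min,\qquad z\in X. \tag{1}$$

Here the $\gamma_i$ are positive weights and $\lambda$ is large. Accounts of the theory can be found in [2, 4], and recent finite-dimensional results in [8].

In infinite dimensions neither problem need have a solution, so it is natural to compare approximate solutions. The *generalized exact penalty property* says that every sufficiently accurate approximate minimizer of $\psi$ lies near a feasible approximate solution of $(P)$. Zaslavski [12] proved this property in Banach spaces for convex constraints and a wide class of coercive objectives. In [13, Theorem 2.3] he showed, under the Slater condition, that one threshold for $\lambda$ serves a whole family of objectives, together with all small perturbations of the right-hand sides and all small convexity-preserving perturbations of the constraints. Stability for locally Lipschitz data is treated in [14].

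The proof in [13] assumes that no threshold exists and applies Ekeland's variational principle [5] to a sequence of counterexamples. It extracts subsequences along which the sets of violated and active constraints are constant and the weights converge. It then extends a local inequality to a ball by convexity and passes to the limit, contradicting the Slater condition. We are not aware of an essentially different proof for the full class of objectives.

Our proof is as follows. Given an approximate minimizer $x$ of $\psi$ and the Slater point $\theta$, minimize $\psi(z)+\|z-x\|$ on the segment $[x,\theta]$. The minimizer is automatically close to $x$ and nearly optimal. It is also feasible, since otherwise a small step towards $\theta$ would lower the minimized function. The only existence result needed is that a lower semicontinuous function attains its minimum on a compact interval. No variational principle, completeness or sequence of problems is involved, and the constants can be read off from the last inequality.

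Both ingredients have precedents. Moving towards a Slater point is the classical way to obtain error bounds for convex inequalities; see Robinson [10], and also [1, 9]. For Lipschitz objectives such bounds give exact penalties through Clarke's principle [3, Proposition 2.4.3], but the objectives of [13] may be nonconvex, discontinuous and extended-valued. Adding a distance term and minimizing is the device of Hiriart-Urruty's finite-dimensional proof of Ekeland's principle [7]. The plan of replacing $x$ by a nearby point and proving that point feasible is taken from [13]. Our observation is that only the direction towards $\theta$ matters, so the whole argument can be carried out on a compact segment.

The main result is stated in Section 2 and proved in Section 3. In Sections 4 and 5 we show that the same proof extends [13, Theorem 4.1], on nonconvex perturbations of one constraint, to any finite number of constraints.

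## 2. Preliminaries and the main result

The assumptions below are those of [13], except that the normed space $(X,\|\cdot\|)$ need not be complete. For $f:X\to R\cup\{\infty\}$ and $C\subset X$ we write $\operatorname{dom}(f)=\{z:f(z)<\infty\}$, $\inf(f;C)=\inf\{f(z):z\in C\}$ and $\inf(f)=\inf(f;X)$.

Fix $n\ge1$. For $\kappa\in(0,1)$ let

$$\Omega_\kappa=\{\gamma\in R^n:\ \min_i\gamma_i\ge\kappa,\ \max_i\gamma_i=1\}.$$

Fix real numbers $\bar c_0,\bar c_1,\dots,\bar c_n$, convex lower semicontinuous functions $f_1,\dots,f_n:X\to R\cup\{\infty\}$, and a Slater point $\theta\in X$:

$$f_i(\theta)<\bar c_i,\qquad i=1,\dots,n. \tag{2}$$

Let $\phi:X\to R$ be bounded below, with $\phi(z)\to\infty$ as $\|z\|\to\infty$. Choose $M_0>\|\theta\|+4$ such that

$$\phi(z)>\bar c_0+4\quad\text{whenever }\|z\|\ge M_0-4, \tag{3}$$

and put $B=\{z\in X:\|z\|<M_0\}$.

To describe the objectives, fix $M_1>0$, a convex set $X_0$ with $\theta\in X_0\subset B$, and a function $h:B\times X_0\to R\cup\{\infty\}$ with these properties:

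- **(A1)** $h$ is finite on $X_0\times X_0$ and vanishes on its diagonal;
- **(A2)** $h(\cdot,y)$ is convex on $B$ for every $y\in X_0$;
- **(A3)** $h(z,\cdot)$ is bounded above on $X_0$ for every $z\in X_0$.

The class $\mathcal A$ consists of the lower semicontinuous functions $f:X\to R\cup\{\infty\}$ which satisfy

$$f\ge\phi,\qquad f(\theta)\le\bar c_0,\qquad B\cap\operatorname{dom}(f)\subset X_0 \tag{4}$$

and the following condition:

- **(A4)** every $y\in B\cap\operatorname{dom}(f)$ has a neighborhood $V\subset B$ in $X$ such that $f(z)-f(y)\le M_1h(z,y)$ for $z\in V$.

For instance, with $h(z,y)=\|z-y\|$ and $X_0=B$, condition (A4) holds for all functions that are $M_1$-Lipschitz on $B$. Other choices of $h$ cover sums of convex and Lipschitz functions; see [13, Examples 2.1 and 2.2].

To describe the constraints, put $D_i=B\cap\operatorname{dom}(f_i)$. This is a convex set containing $\theta$. For $\eta>0$, the class $\mathcal V(i,\eta)$ consists of the convex lower semicontinuous functions $g:X\to R\cup\{\infty\}$ with

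$$B\cap\operatorname{dom}(g)=D_i,\qquad |g-f_i|\le\eta\ \text{ on }D_i .$$

Finally, set

$$\sigma=\tfrac12\min_{1\le i\le n}\,(\bar c_i-f_i(\theta)),\qquad K=M_1\sup_{y\in X_0}h(\theta,y).$$

Then $\sigma>0$ by (2), and $0\le K<\infty$ by (A1) and (A3).

**Theorem 2.1.** *Let $\kappa\in(0,1)$ and put*

$$\Lambda_0=\frac{K+2M_0}{\kappa\sigma},\qquad \Delta_0=\max\{1,2/\sigma\}.$$

*Let $g_0\in\mathcal A$, $\gamma\in\Omega_\kappa$ and $\lambda\ge\Lambda_0$. For $i=1,\dots,n$ let $g_i\in\mathcal V(i,\Delta_0^{-1})$ and $|c_i-\bar c_i|\le\Delta_0^{-1}$. Define $\psi$ by (1), and let*

$$C=\{z\in X: g_i(z)\le c_i,\ i=1,\dots,n\}.$$

*If $\delta\in[0,1]$ and $x\in X$ satisfies $\psi(x)\le\inf(\psi)+\delta$, then there is $y\in C$ with*

$$\|y-x\|\le\delta,\qquad g_0(y)\le\inf(g_0;C)+\delta. \tag{5}$$

Given $\epsilon>0$, the choice $\delta=\min\{1,\epsilon/2\}$ yields [13, Theorem 2.3] in full. The choice $\delta=0$ shows that every minimizer of $\psi$ solves $(P)$. We also recover [13, Corollary 2.4].

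**Corollary 2.2.** *Let $g_0$, $\psi$ and $C$ be as in Theorem 2.1. If $\psi(x_k)\to\inf(\psi)$, then there are $y_k\in C$ with $\|y_k-x_k\|\to0$ and $g_0(y_k)\to\inf(g_0;C)$.*

Indeed, for all large $k$ the theorem applies to $x_k$ with $\delta=\psi(x_k)-\inf(\psi)$.

## 3. Proof of Theorem 2.1

Since $2\Delta_0^{-1}\le\sigma$, for $i=1,\dots,n$ we have

$$g_i(\theta)-c_i\le f_i(\theta)-\bar c_i+2\Delta_0^{-1}\le-\sigma. \tag{6}$$

Hence $\psi(\theta)=g_0(\theta)\le\bar c_0$. As $\psi\ge g_0\ge\phi$, the number $\inf(\psi)$ is finite.

The function $z\mapsto\psi(z)+\|z-x\|$ is lower semicontinuous, so it attains its minimum over the compact segment $[x,\theta]$ at some point $y$. Comparing $y$ with $x$ gives

$$\psi(y)+\|y-x\|\le\psi(x)\le\inf(\psi)+\delta. \tag{7}$$

Both inequalities in (5) follow, because $\psi(y)\ge\inf(\psi)$, $\psi(y)\ge g_0(y)$, and $\psi=g_0$ on $C$. It remains to show that $y\in C$.

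By (7), $\phi(y)\le\psi(y)\le\bar c_0+1$. Thus $g_0(y),\dots,g_n(y)$ are finite, $y\in B$ by (3), and $y\in X_0$ by (4). For $t\in(0,1]$ put $y_t=(1-t)y+t\theta$, a point of $[x,\theta]\cap B$. By (A4), (A2) and (A1), for all small $t$,

$$g_0(y_t)-g_0(y)\le M_1h(y_t,y)\le tM_1h(\theta,y)\le tK. \tag{8}$$

Write $p_i=\max\{g_i-c_i,0\}$. The convexity of $g_i$ and (6) give

$$g_i(y_t)-c_i\le(1-t)(g_i(y)-c_i)-t\sigma\le p_i(y)-t\sigma. \tag{9}$$

In particular, $p_i(y_t)\le p_i(y)$ for $i=1,\dots,n$.

Suppose that $y\notin C$, so that $p_j(y)>0$ for some $j$. Then (9) gives $p_j(y_t)\le p_j(y)-t\sigma$ as soon as $t\sigma\le p_j(y)$. Using the minimality of $y$ and the triangle inequality, and then (8) and $\gamma_j\ge\kappa$, we obtain for small $t>0$

$$0\le\psi(y_t)-\psi(y)+\|y_t-y\|\le t\,\bigl(K-\lambda\kappa\sigma+\|\theta-y\|\bigr).$$

The right-hand side is negative, since $\|\theta-y\|<2M_0$ and $\lambda\kappa\sigma\ge K+2M_0$. This contradiction shows that $y\in C$. $\square$

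## 4. An extension of Theorem 2.1 to nonconvex perturbations of the constraints

We keep the setting of Section 2, with $n$ arbitrary. For $\eta>0$, let $\mathcal U(i,\eta)$ consist of the lower semicontinuous functions $g:X\to R\cup\{\infty\}$ such that $B\cap\operatorname{dom}(g)=D_i$ and $g=u+w$ on $D_i$, where $u:D_i\to R$ is convex, $w:D_i\to R$ is $\eta$-Lipschitz, and

$$|u-f_i|\le\eta,\qquad |w|\le\eta\qquad\text{on }D_i.$$

This class contains $\mathcal V(i,\eta)$. For $n=1$ it contains the class $\mathcal U(\eta)$ of [13, Section 4].

**Theorem 4.1.** *Theorem 2.1 and Corollary 2.2 remain true, with the same $\Lambda_0$, when $\Delta_0$ is replaced by*

$$\Delta_1=\max\{1,(2M_0+3)/\sigma\}$$

*and the constraint functions are only required to satisfy $g_i\in\mathcal U(i,\Delta_1^{-1})$, $i=1,\dots,n$.*

Taking $n=1$ and $\delta=\min\{1,\epsilon/2\}$ gives [13, Theorem 4.1].

## 5. Proof of Theorem 4.1

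Apart from lower semicontinuity, Section 3 uses the hypotheses on $g_i$ and $c_i$ $(i\ge1)$ only to obtain $g_i(\theta)-c_i\le-\sigma$ and the first inequality in (9). We prove the latter for all $y\in D_i$ and $t\in(0,1]$. The former is its case $t=1$.

Put $\eta=\Delta_1^{-1}$ and write $g_i=u+w$ on $D_i$ as in Section 4. Since $y_t\in D_i$ and $\|y_t-y\|\le2M_0t$,

$$
\begin{aligned}
g_i(y_t)-c_i&\le(1-t)u(y)+tu(\theta)+w(y)+2M_0\eta t-c_i\\
&=(1-t)(g_i(y)-c_i)+t\,\bigl[u(\theta)+w(y)+2M_0\eta-c_i\bigr].
\end{aligned}
$$

The expression in square brackets is at most

$$f_i(\theta)-\bar c_i+(2M_0+3)\eta\le-2\sigma+\sigma=-\sigma .$$

This is the required inequality, and the rest of Section 3 applies unchanged. $\square$
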